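# How Far Training Can Lower the Block Coherence of Ada-BlockLISTA in Narrowband Frequency Agile Radar

Claude

*Autonomous unpublished manuscript*

## Abstract

Ada-BlockLISTA is a deep unfolding network with one weight matrix per block. Its linear convergence guarantee covers about $1/(2\Lambda)$ active blocks, where $\Lambda$ is a block coherence that depends on the weights. We determine the best $\Lambda$ for frequency agile radar with $N$ pulses and $P$ randomly hopped carriers, in the narrowband model with $N$ Doppler bins.

For $2\le P\le N/\log^4N$, the optimum over all weights is $(1+o(1))\,\tau(1/P)/\sqrt N$ with high probability, where $\tau$ is explicit. For fixed $P$, training therefore gains a factor of exact order $\sqrt{\log N}$. One shared diagonal matrix attains the optimum.

Separate matrices matter when the same weights must serve several hopping codes. For $N^\kappa\le P\le N^{1-\kappa}$, they keep the optimal constant on $N/(2P)$ random codes and lose it on $N^{1+\delta}/P$ codes, while a shared matrix loses it on $N^\delta$ codes. Here $\kappa,\delta>0$ are fixed. The lower bounds concern the coherence guarantee, not the possibility of recovery itself.

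**Index Terms:** block-sparse recovery, deep unfolding, block coherence, frequency agile radar, lower bounds

## 1. Introduction

Unfolded thresholding networks converge linearly when their weights and the dictionary have small mutual coherence [2, 3]. Ada-LISTA [4] writes the weights as a learned matrix times the dictionary, so that they can be reused when the dictionary changes. Fu, Monardo, Huang and Liu [1] gave every block its own learned matrix. They proved linear convergence of the resulting network, Ada-BlockLISTA, and tested it on extended targets in frequency agile radar.

Their recovery condition has the form of the classical one [5], with trained coherences in place of untrained ones. It does not say how small the trained coherences can be, or what the separate matrices contribute.

For the radar dictionary, Wang, Huang and Liu [6] bounded the untrained coherence by $O(\sqrt{P\log N/N})$. Hauffen, Jung and Mücke [7] defined the optimal block coherence for general dictionaries and computed weights from a Frobenius-norm surrogate. We will see that this surrogate keeps the factor $\log N$ in the radar problem.

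The closest mathematical relative of our problem is the Lovász number of a random circulant graph, which is a Fourier linear program with one-sided constraints. It was determined up to a factor $\sqrt{\log\log N}$ in [8], and sharp asymptotics are given in [9]. We do not use these results. Our program bounds the modulus of a complex spectrum, and we need it at all sampling densities down to $\log^4N/N$.

In this paper we find the optimal trained coherence for one random code, including its constant. For polynomially large $P$, we then find the exponent of the number of codes on which this optimum can be kept. Section 2 gives the model and Section 3 constructs the weights. Section 4 states the results and Section 5 evaluates the constant. The proofs are in the Appendix.

*Notation:* For $n,d\in\mathbb Z_N$, let $\chi_d(n)=e^{-2\pi i dn/N}$, $D_d=\operatorname{diag}(\chi_d)$ and $\hat w(d)=\sum_nw_n\chi_d(n)$. The unitary DFT is $Fw=N^{-1/2}\hat w$. We put $\langle u,v\rangle=N^{-1}\sum_nu_n\bar v_n$ and $\|u\|_N^2=\langle u,u\rangle$. The spectral norm is $\|\cdot\|_s$, and $\eta_\theta(z)=z(1-\theta/|z|)_+$. Products and scalar functions of vectors act entrywise. "With high probability" means with probability tending to one as $N\to\infty$.

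## 2. System Model and Recovery Condition

### 2.1 System model

A *code* is a sequence $(C_n)_{n\in\mathbb Z_N}$ of independent uniform elements of $\{0,\dots,P-1\}$. Pulse $n$ uses carrier $C_n$. We observe $y=\sum_{q\in\mathbb Z_N}\Phi_qx_q^*+\varepsilon$, where $x_q^*\in\mathbb C^P$ is the range profile in Doppler bin $q$ and

$$[\Phi_q]_{n,k}=N^{-1/2}\exp\{-2\pi i(kC_n/P+qn/N)\}.$$

This is the row-sampled two-dimensional DFT model of [1, Sec. 5.1], in the narrowband form analyzed in [6].

The *classes* of the code are $\Omega_c=\{n:C_n=c\}$. They have density $p=1/P$ and mean size $m=N/P$. Let $X$ be the $N\times P$ matrix with columns $1_{\Omega_c}$, and let $F_P$ be the unitary $P$-point DFT. Then

$$\Phi_q=m^{-1/2}D_qXF_P.\tag{1}$$

### 2.2 Brief review of Ada-BlockLISTA

We absorb the step size into the weights $W_q\in\mathbb C^{N\times N}$. Starting from $x^{(0)}=0$, the network computes

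$$z_q=x_q^{(t)}+\Phi_q^HW_q^H(y-\Phi x^{(t)}),\qquad x_q^{(t+1)}=z_q\big(1-\theta^{(t)}/\|z_q\|_2\big)_+ .$$

**Definition 1.** Fix $L$ codes and one family of weights. For each code let $G_{qr}=\Phi_q^HW_q^H\Phi_r$. With the maxima also taken over the codes, put

$$\alpha=\max_q\|G_{qq}-I\|_s,\qquad \beta=\max_{q\ne r}\|G_{qr}\|_s,\qquad \Lambda=\frac{\beta}{1-\alpha},$$

with $\Lambda=\infty$ if $\alpha\ge1$. Let $\Lambda_{\rm blk}(L)$ be the infimum of $\Lambda$ over all weights. Let $\Lambda_{\rm sh}(L)$ be the infimum over shared weights $W_q=W$. In both cases the weights may depend on all $L$ codes.

**Proposition 1** (the argument of [1, Theorem 2]). *Suppose that*

$$(2s-1)\Lambda<1,\tag{2}$$

*so that $\rho=\alpha+(2s-1)\beta<1$. Let $x^*$ have at most $s$ nonzero blocks, let $\|x^*\|_{2,1}\le e_0$, and let $\max_q\|\Phi_q^HW_q^H\varepsilon\|_2\le\sigma_0$. Set $e_{t+1}=\rho e_t+2s\sigma_0$ and $\theta^{(t)}=\beta e_t+\sigma_0$. Then no layer activates a false block, and $\|x^{(t)}-x^*\|_{2,1}\le e_t$.*

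Indeed, by induction $\|z_q\|_2\le\theta^{(t)}$ off the support. On the support, the block errors sum to at most $s\theta^{(t)}+(\alpha+(s-1)\beta)e_t+s\sigma_0=e_{t+1}$.

The proof in [1] takes $G_{qq}$ to have unit diagonal. In its notation, $\beta\le P\tilde\mu_B$ and $\alpha\le(P-1)\tilde\nu_I$ in every layer. Its sparsity condition therefore implies (2), and the two coincide for constant step sizes when $\alpha=0$.

## 3. Optimal Network Weights

For $\Omega\subseteq\mathbb Z_N$, define the least peak sidelobe level

$$\lambda(\Omega)=\min\Big\{\max_{d\ne0}|\hat w(d)|:\ \operatorname{supp}w\subseteq\Omega,\ \hat w(0)=1\Big\},$$

with $\lambda(\emptyset)=\infty$. This is a convex program. Taking real parts shows that it has a real minimizer.

For a code with nonempty classes, let $w^c$ be a real minimizer for $\Omega_c$ and set

$$W=m\operatorname{diag}\Big(\sum_cw^c\Big).\tag{3}$$

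By (1), these shared weights give $F_PG_{qr}F_P^H=\operatorname{diag}_c\big(\widehat{w^c}(r-q)\big)$. Hence $\alpha=0$ and $\Lambda=\max_c\lambda(\Omega_c)$. Lemma 1 in the Appendix shows that no weights do better, which proves the following.

**Proposition 2.** *For every single code, $\Lambda_{\rm blk}(1)=\Lambda_{\rm sh}(1)=\max_c\lambda(\Omega_c)$.*

By Parseval's identity, the noise gain of (3) satisfies $\|W\Phi_q\|_s^2\le(1+N\Lambda^2)/P$. In the setting of Theorem 1 below, this is $O(\log P)$.

## 4. Coherence Analysis

**Definition 2.** Let $J(\theta)=\int_\theta^\infty e^{-r^2}dr$. For $0<p<1$, define $\theta>0$ and $\tau(p)$ by

$$e^{-\theta^2}-\theta J(\theta)=p,\qquad \tau(p)=\sqrt{\theta/J(\theta)}.\tag{4}$$

The left side of the first equation decreases strictly from 1 to 0, so $\tau$ is well defined and continuous. Since $J(\theta)\sim e^{-\theta^2}/(2\theta)$, we have $\tau(1/P)^2\sim P\log P$ as $P\to\infty$.

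**Theorem 1 (one code).** *Let $2\le P=P(N)\le N/\log^4N$. Then*

$$\frac{\sqrt N\,\Lambda_{\rm blk}(1)}{\tau(1/P)}\longrightarrow1\quad\text{in probability.}$$

*Consequently, with high probability, the largest $s$ for which some weights satisfy (2) is $(1+o(1))\sqrt N/(2\tau(1/P))$. The same holds for the sparsity condition of [1].*

**Theorem 2 (many codes).** *Fix $0<\kappa\le1/2$. Let $N^\kappa\le P\le N^{1-\kappa}$, and draw $1\le L\le N^{1/\kappa}$ independent codes. With high probability:*

*(a) if $L\le N/(2P)$, then $N\Lambda_{\rm blk}(L)^2=(1+o(1))P\log P$;*

*(b) $N\Lambda_{\rm blk}(L)^2\ge(1-o(1))P\log\big(P\max\{1,PL/N\}\big)$;*

*(c) $N\Lambda_{\rm sh}(L)^2\ge(1-o(1))P\log(PL)$.*

These results have two consequences.

- **The gain from training.** For i.i.d. bounded standardized variables, the largest periodogram value is $(1+o(1))\log N$ in probability [10]. For fixed $P$, the untrained weights $W_q=I$ therefore have $N\Lambda^2\sim(P-1)\log N$. Optimal weights raise the guaranteed number of targets by the factor $(1+o(1))\sqrt{(P-1)\log N}/\tau(1/P)$. The surrogate of [7] misses this gain: since $\Phi\Phi^H=PI$, it selects $W_q\Phi_q=\Phi_q(\Phi_q^H\Phi_q)^{-1}$, which weights each class uniformly.

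- **The gain from separate matrices.** There is none for one code. In the range of Theorem 2, separate matrices keep the optimal constant on $N^{1+o(1)}/P$ codes, and a shared matrix keeps it on only $N^{o(1)}$. At $L=\lfloor N/(2P)\rfloor$, the ratio $\Lambda_{\rm sh}/\Lambda_{\rm blk}$ is at least $(1-o(1))\sqrt{\log N/\log P}$.

| Weights | One code, $P$ fixed | $L\le N/(2P)$ codes, $P$ as in Theorem 2 |
|---|---|---|
| Untrained | $(P-1)\log N$ | at least $P\log(PL)$ |
| Best shared | $\tau(1/P)^2$ | at least $P\log(PL)$ |
| Best per-block | $\tau(1/P)^2$ | $P\log P$ |

*Table 1. Leading term of $N\Lambda^2$.*

## 5. Numerical Values

Table 2 evaluates (4), including the block lengths 4 and 16 used in [1]. Its last row is the number that replaces $\log N$ after optimal training. These are limiting constants, not simulation results.

| $P$ | 2 | 4 | 16 |
|---|---|---|---|
| $\theta$ | 0.58 | 0.96 | 1.49 |
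| $\tau(1/P)$ | 1.27 | 2.49 | 6.90 |
| $\tau(1/P)^2/(P-1)$ | 1.6 | 2.1 | 3.2 |

*Table 2. The constant of Theorem 1.*

## 6. Conclusion

For the narrowband radar model with random codes, we found the best guarantee that the coherence condition of Ada-BlockLISTA can give. For one code, it is attained by a diagonal weighting of the pulses. For polynomially large $P$, separate matrices let the network keep this guarantee on about $N/P$ codes. We do not prove upper bounds matching Theorem 2(b) beyond that range, or matching Theorem 2(c).

## Appendix A. Coherence Proofs

Sections A.1–A.3 prove three lemmas. Section A.4 proves Theorem 1 for fixed $P$, and Sections A.5–A.6 prove it for $P\to\infty$. These two cases suffice, by passing to subsequences. Sections A.6–A.7 prove Theorem 2.

A *$p$-set* contains each point of $\mathbb Z_N$ independently with probability $p$. Each class of a code is a $1/P$-set. A $(p_1+p_2)$-set can be coupled to contain independent $p_1$- and $p_2$-sets, and enlarging $\Omega$ cannot increase $\lambda(\Omega)$. The constant $C$ may change from line to line.

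Besides Bernstein's inequality, we use three published results.

**(T1)** [11, Theorem 4] Let $v_n$ be independent centered vectors of norm at most $B$ in a finite-dimensional normed space. Suppose $\sum_n\mathbb E\,l(v_n)^2\le v$ for every real-linear functional $l$ of norm at most one. Then $S=\|\sum_nv_n\|$ satisfies, for $\delta,u>0$,

$$\mathbb P\big(S>(1+\delta)\mathbb ES+\sqrt{8vu}+(2.5+32/\delta)Bu\big)\le e^{-u}.$$

**(T2)** [12] Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $B$. If its mean is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ with probability at least $1-Ne^{-\mu/(8B)}$.

**(T3)** [13, Ch. 10] A polynomial $f$ of degree at most $r$ in independent Bernoulli($p$) variables satisfies $\|f\|_{L^4}\le C_p^r\|f\|_{L^2}$.

### A.1 Reduction to sidelobes

**Lemma 1.** *Suppose some weights have coherence $\Lambda<\infty$ on a list of codes. There is a real matrix $V$, diagonal if the weights are shared, with the following property. For every class $\Omega$ of every code, the vectors $v_\Omega=V1_\Omega$ and $w=v_\Omega1_\Omega$ satisfy*

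$$\hat w(0)\ge1,\qquad|\hat w(d)|\le\Lambda\quad(d\ne0).$$

*If all classes have at most $N/2$ elements, then also $\|v_\Omega\|_2^2\le2\Lambda^2$.*

*Proof.* Put $V=\operatorname{Re}W_0/(m(1-\alpha))$ and $T_d=X^TV^TD_dX$. By (1), $(1-\alpha)T_d$ is the average of $F_PG_{0d}F_P^H$ and the entrywise conjugate of $F_PG_{0,-d}F_P^H$. Thus $\|T_d\|_s\le\Lambda$ for $d\ne0$, and the diagonal entries of $T_0$ are at least 1. The $(c,c')$ entry of $T_d$ is the transform of $v_{\Omega_c}1_{\Omega_{c'}}$ at $d$. This gives the first claim.

For shared weights, first replace $W_0$ by $N^{-1}\sum_qD_q^HWD_q$, which is the diagonal part of $W$. This replaces $G_{0d}$ by $N^{-1}\sum_qG_{q,q+d}$ and preserves the bounds.

Finally, suppose $u$ has at most $N/2$ nonzero entries. Then $|\hat u(0)|^2\le N\|u\|_2^2/2$, so $\|u\|_2^2\le\frac2N\sum_{d\ne0}|\hat u(d)|^2$. Apply this to each $v_{\Omega_c}1_{\Omega_{c'}}$ and sum over $c'$. The last claim follows because rows of $T_d$, $d\neq0$, have norm at most $\Lambda$. ∎

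### A.2 Removing a small error

The next lemma turns a mean-square error into a uniform one, using a few additional pulses. The repeated truncation follows the idea of [14]. Let

$$\operatorname{dist}(u,\Omega)=\min\{\|u-Fh\|_\infty:\operatorname{supp}h\subseteq\Omega\}.$$

**Lemma 2.** *For a fixed $u\in\mathbb C^N$ and a $\delta$-set $\Omega$,*

$$\mathbb E\operatorname{dist}(u,\Omega)\le C\sqrt{\log(e/\delta)/\delta}\;\|u\|_N.$$

*Proof.* Let $K(\delta)\le\sqrt N$ be the supremum of the left side over $\|u\|_N\le1$. Put $A=C_0\sqrt{\log(e/\delta)}$ and $T=T_\delta=A/\sqrt\delta$.

For $\|u\|_N\le1$, the vector $g=F^{-1}\eta_T(u)$ satisfies $\|g\|_N\le1$. It also satisfies $\|g\|_\infty\le\sqrt N/T$, because $\|\eta_T(u)\|_1\le N/T$. Let $\Omega',\Omega''$ be independent $\delta$-sets, and put $h=g1_{\Omega'}/\delta$ and $u'=F(g-h)$. Since $u-Fh=(u-\eta_T(u))+u'$,

$$\operatorname{dist}(u,\Omega'\cup\Omega'')\le2T+\operatorname{dist}(\eta_T(u'),\Omega'').$$

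Each $\sqrt\delta\,u'_d$ is a sum of independent centered terms of modulus at most $1/A$ and total variance at most 1. Bernstein's inequality gives $\mathbb P(\sqrt\delta|u_d'|>x)\le4e^{-Ax/6}$ for $x\ge A$. For a large absolute constant $C_0$, it follows that

$$\mathbb E\|\eta_T(u')\|_N^2\le\frac{288}{\delta A^2}e^{-A^2/6}\le\frac1{16}.$$

Hence $K(2\delta)\le2T_\delta+K(\delta)/4$. Iterating gives $K(\delta)\le2\sum_{j\ge1}4^{1-j}T_{\delta/2^j}\le CT_\delta$. ∎

### A.3 A Gaussian spectrum

Fix $p\in(0,1)$, and let $b$ be the indicator of a $p$-set $\Omega$. Constants may now depend on $p$. Put $\sigma=\sqrt{p(1-p)}$ and $\xi_n=(b_n-p)/\sigma$. For a function $g$ of $b$, define

$$\nabla_ng=\sigma\,(g|_{b_n=1}-g|_{b_n=0}).$$

Then $\mathbb E[\xi_ng]=\mathbb E\nabla_ng$. In terms of the orthonormal expansion $g=\sum_Sg_S\prod_{n\in S}\xi_n$, we have $\mathbb E|\nabla_ng|^2=\sum_{S\ni n}|g_S|^2$.

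A *field* is a map $b\mapsto H\in\mathbb R^N$, given for each $N$, that commutes with cyclic shifts. It is *diffuse* if

$$\mathbb EH_0^2+\sum_n\mathbb E(\nabla_nH_0)^2=O(1),\qquad\max_n\mathbb E(\nabla_nH_0)^2\to0.$$

Diffuse fields form a vector space. For such a field, $H_0$ is within $o(1)$ in $L^2$ of a variable independent of $b_0$. Therefore, for diffuse $H$ and $H'$,

$$\mathbb E(\xi_0H_0)^2=\mathbb EH_0^2+o(1),\qquad\mathbb E[\xi_0H_0H_0']=o(1).\tag{5}$$

Let $\zeta$ be a circular complex Gaussian with $\mathbb E|\zeta|^2=1$, and take $\theta$ from (4). Integrating against $\mathbb P(|\zeta|>r)=e^{-r^2}$ gives

$$\mathbb E[\bar\zeta\eta_\theta(\zeta)]=p,\qquad\mathbb E|\eta_\theta(\zeta)|=J(\theta),\qquad\mathbb E|\eta_\theta(\zeta)|^2=p-\theta J(\theta).\tag{6}$$

In particular, $f(z)=(\eta_\theta(z)-pz)/\sigma$ satisfies $\mathbb E[\bar\zeta f(\zeta)]=0$.

**Lemma 3.** *Let $H$ be diffuse with $\|H\|_N^2\to1$ in $L^1$, and let $Z=F(\xi H)$.*

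*(i) For continuous $g$ with $|g(z)|\le C(1+|z|^2)$, we have $N^{-1}\sum_dg(Z_d)\to\mathbb Eg(\zeta)$ in $L^1$.*

*(ii) $R=F^{-1}f(Z)$ is a diffuse field.*

The proof combines discrete Stein calculus, as in [15], with averaging over frequencies, as in [16].

*Proof.* The map $f$ commutes with conjugation and rotations, so $R$ is a field. Since $f$ is Lipschitz and $F$ is unitary, $\mathbb ER_0^2=O(1)$ and

$$\sum_n\mathbb E(\nabla_nR_0)^2=\sum_n\mathbb E\|\nabla_nR\|_N^2\le C\sum_n\mathbb E(\nabla_n(\xi_0H_0))^2=O(1).\tag{7}$$

By (5), $\mathbb E\|Z\|_N^2\to1$. It thus suffices to prove (i) for bounded Lipschitz $g$, since subtracting the case $g=\min(|z|^2,A)$ from the second moment controls the quadratic tails. For (ii), it remains to prove $\max_n\mathbb E(\nabla_nR_0)^2\to0$. Both remaining claims are unaffected by an $o(1)$ change of $H_0$ in $L^2$.

Let $\iota^2=N^{-1}+\max_n\mathbb E(\nabla_nH_0)^2$. Choose integers $r\to\infty$ so slowly that $C^r\iota\to0$ for every constant $C$. Call a field $K$ *reduced* if $K_0$ has degree at most $r$, does not depend on $b_0$, and satisfies $\mathbb EK_0^2=O(1)$. Deleting from $H_0$ the terms that contain $\xi_0$ or have degree above $r$ costs $O(\iota^2+1/r)$ in mean square. We may therefore assume that $H$ is reduced.

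**Step 1: an approximate Stein identity.** Let $K$ be reduced and $Z'=F(\xi K)$. Let $g:\mathbb C^2\to\mathbb C$ be smooth, with first and second derivatives bounded by 1. We claim that

$$\Big|\mathbb E[\bar Z'_d\,g(Z_d,Z_e)]-\mathbb E[\langle H,K\rangle\,\partial_{z_1}g(Z_d,Z_e)]\Big|\le\epsilon(d,e),\tag{8}$$

where $\epsilon(d,e)$ does not depend on $g$ and has average at most $C^r\iota$ over $(d,e)\in\mathbb Z_N^2$. All averages in this step are over $(d,e)$.

Since $\bar Z_d=Z_{-d}$, we label the four Wirtinger derivatives of $g$ at $(Z_d,Z_e)$ as $g_k$, for $k=d,-d,e,-e$. We have

$$\mathbb E[\bar Z_d'g]=N^{-1/2}\sum_j\chi_{-d}(j)\,\mathbb E[K_j\nabla_jg],$$

$$\nabla_jZ_k=N^{-1/2}\Big(\chi_k(j)H_j+\sum_{n\ne j}\chi_k(n)\xi_n\nabla_jH_n\Big).$$

Put $\Delta_j=|\nabla_jZ_d|+|\nabla_jZ_e|$. Taylor's formula gives $\nabla_jg=\sum_kg_k\nabla_jZ_k+O(\Delta_j^2)$ and $|\nabla_jg_k|\le C\Delta_j$. By Parseval's identity, the average of $\Delta_j^2$ is at most $\frac CN(H_j^2+\sum_n(\nabla_jH_n)^2)$. By (T3), the Taylor remainders contribute at most $C^rN^{-1/2}$ on average.

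The terms containing $H_j$ contribute

$$\mathbb E\Big[g_k\,N^{-1}\sum_j\chi_{k-d}(j)H_jK_j\Big].$$

The label $k=d$ gives the main term of (8). For the other three labels, $k-d$ takes each value on at most a fraction $2/N$ of the pairs. Parseval's identity and (T3) bound their average contribution by $C^rN^{-1/2}$.

In the remaining terms, $\nabla_jH_n$ does not depend on $b_n$. We integrate by parts in $\xi_n$ and use the product rule $\nabla_n(g_kK_j)=g_k\nabla_nK_j+K_j^{(n)}\nabla_ng_k$, where $K_j^{(n)}$ is $K_j$ with bit $n$ flipped. The result is

$$\mathbb E[g_kT_k]+\frac1N\sum_n\chi_k(n)\,\mathbb E\Big[\nabla_ng_k\sum_{j\ne n}\chi_{-d}(j)K_j^{(n)}\nabla_jH_n\Big],$$

where

$$T_k=\frac1N\sum_{n\ne j}\chi_k(n)\chi_{-d}(j)\,\nabla_jH_n\,\nabla_nK_j.$$

In the second term, the inner sum has average second moment at most $C^r$, while $\nabla_ng_k$ has average second moment at most $C/N$. By Cauchy–Schwarz, this term contributes at most $C^rN^{-1/2}$.

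For the first term, put $a_{n-j}=\|\nabla_jH_n\nabla_nK_j\|_{L^2}$. Since $\sum_n\mathbb E(\nabla_nK_0)^2=O(r)$, (T3) gives $\sum_ha_h\le C^r$ and $\sum_ha_h^2\le C^r\iota^2$. By Parseval's identity, the average of $\mathbb E|T_k|^2$ is at most

$$\sum_ha_h^2\quad(k=d),\qquad\frac4N\Big(\sum_ha_h\Big)^2\quad(k=-d),\qquad\frac1N\sum_ha_h^2\quad(k=\pm e).$$

This proves (8).

**Step 2: proof of (i).** Take $K=H$. Outside a set of $o(N^2)$ pairs, $\epsilon(d,e)+\epsilon(e,d)\to0$ uniformly. Along any sequence of the remaining pairs, the choice $g=z_1$ gives bounded second moments.

Every limit law of $(Z_d,Z_e)$ then satisfies $\mathbb E[\bar z_ig]=\mathbb E[\partial_{z_i}g]$, for $i=1,2$ and all characters $g$ of $\mathbb C^2$. These identities and their conjugates are the differential equations for the characteristic function of two independent copies of $\zeta$. Hence, for bounded continuous $g$,

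$$\mathbb E\Big|N^{-1}\sum_d\omega_d\big(g(Z_d)-\mathbb Eg(\zeta)\big)\Big|^2\to0,\tag{9}$$

uniformly over deterministic $|\omega_d|\le1$. This proves (i).

**Step 3: proof of (ii).** Fix any sequence $j=j(N)$. Let $K_n$ be the part of $\nabla_nR_{n+j}$ of degree at most $r$. This field is reduced, and (7) gives $\mathbb E(\nabla_0R_j)^2\le\mathbb EK_0^2+O(1/r)$. By shift invariance and Parseval's identity,

$$\mathbb EK_0^2=\mathbb E[R_j\xi_0K_0]=N^{-1}\sum_d\chi_{-d}(j)\,\mathbb E[f(Z_d)\bar Z'_d].$$

Replace $f$ by a mollification $\tilde f$ with $\|\tilde f-f\|_\infty\le\delta$ and bounded first and second derivatives. By (8),

$$\mathbb EK_0^2=\mathbb E\Big[\langle H,K\rangle\,N^{-1}\sum_d\chi_{-d}(j)\,\partial_z\tilde f(Z_d)\Big]+O(\delta)+o(1).$$

Gaussian integration by parts gives $\mathbb E\partial_z\tilde f(\zeta)=\mathbb E[\bar\zeta\tilde f(\zeta)]=O(\delta)$. By (9), the average over $d$ is therefore $O(\delta)$ plus a bounded variable that tends to zero in probability. Since $\mathbb E\|K\|_N^2=O(1)$ and $\|H\|_N^2\to1$ in $L^1$, Cauchy–Schwarz gives $\mathbb EK_0^2=O(\delta)+o(1)$. Let $\delta\to0$. ∎

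### A.4 Proof of Theorem 1 for fixed $P$

By Proposition 2, it suffices to show that $\sqrt N\lambda(\Omega)\to\tau(p)$ in probability for a $p$-set $\Omega$. We build nearly feasible primal and dual solutions together, using a damped form of the divergence-free iteration of [17, 18].

**Step 1: the iteration.** Put $a=\sqrt{\theta J(\theta)}/\sigma$. By (6), $\mathbb E|f(\zeta)|^2=1-a^2$. For $0<\rho<1$, let $a_\rho=\sqrt{1-\rho^2(1-a^2)}$ and define

$$H^0=\mathbf 1,\qquad Z^k=F(\xi H^k),\qquad R^k=F^{-1}f(Z^k),\qquad H^{k+1}=a_\rho\mathbf 1-\rho R^k.$$

Every $H^k$ satisfies the hypotheses of Lemma 3. Indeed, if $H^k$ does, then $R^k$ is diffuse and $\|R^k\|_N^2\to1-a^2$ in $L^1$. Part (i) with $g=(|z|^2-A)_+$ and large $A$ gives $\mathbb E|Z_0^k|^2/N\to0$. Thus $\langle R^k,\mathbf 1\rangle\to0$ and $\|H^{k+1}\|_N^2\to1$ in $L^1$.

Define

$$Y^k=F^{-1}\eta_\theta(Z^k)=p\,\xi H^k+\sigma R^k,\qquad U^k=\xi H^k-Y^k=(1-p)\xi H^k-\sigma R^k.$$

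The map $z\mapsto z-\eta_\theta(z)$ is the projection onto the disc of radius $\theta$. Hence $\|FU^k\|_\infty\le\theta$ and $\langle Y^{k+1}-Y^k,U^{k+1}-U^k\rangle\ge0$. Taking expectations and using (5),

$$\mathbb E(R_0^{k+1}-R_0^k)^2\le\mathbb E(H_0^{k+1}-H_0^k)^2+o(1).$$

Therefore $\limsup_N\|H_0^{k+1}-H_0^k\|_{L^2}\le2\rho^k$.

On $\Omega$ we have $Y^k=\sigma(H^k+R^k)$, and off $\Omega$ we have $U^k=-\sigma(H^k+R^k)$. Moreover,

$$H^k+R^k-a=(H^k-H^{k+1})+(a_\rho-a)+(1-\rho)R^k.$$

Given $\epsilon>0$, choose $\rho$ near 1 and then $k$ large. Dropping the index $k$, the errors $e=(U+\sigma a)1_{\Omega^c}$ and $e'=(Y-\sigma a)1_\Omega$ satisfy

$$\limsup_N\mathbb E\big(\|e\|_N^2+\|e'\|_N^2\big)\le\epsilon^2.\tag{10}$$

**Step 2: lower bound.** Let $w$ be a real minimizer for $\lambda=\lambda(\Omega)$. Parseval's identity gives $\sqrt N\|w\|_2\le1+\sqrt N\lambda$. Evaluating $\sum_nw_nY_n$ in both domains,

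$$\sigma a-(1+\sqrt N\lambda)\|e'\|_N\le\sum_nw_nY_n\le\frac{|Z_0|}{\sqrt N}+\sqrt N\lambda\cdot\frac1N\sum_d|\eta_\theta(Z_d)|.$$

The last average tends to $J(\theta)$, and $|Z_0|/\sqrt N\to0$. Since $\epsilon$ in (10) is arbitrary, Markov's inequality gives $\sqrt N\lambda\ge\sigma a/J(\theta)-o(1)=\tau(p)-o(1)$ with high probability.

**Step 3: upper bound.** Let $\Omega'$ be an independent $\delta$-set. Lemma 2 gives $h$ supported on $\Omega'$ with $\limsup_N\mathbb E\|Fe-Fh\|_\infty\le C_\delta\epsilon$. The vector $w=U+\sigma a\mathbf 1-e+h$ is supported on $\Omega\cup\Omega'$, and for every $d$,

$$\big|(Fw)_d-\sigma a\sqrt N\,1_{d=0}\big|\le\theta+\|Fe-Fh\|_\infty.$$

Since $\epsilon$ is arbitrary, $\sqrt N\lambda(\Omega\cup\Omega')\le\theta/(\sigma a)+o(1)=\tau(p)+o(1)$ with high probability. Apply this with $p-\delta$ in place of $p$, and let $\delta\to0$. ∎

### A.5 The upper bound for growing $P$

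**Lemma 4.** *Let $p\to0$, $m=pN\ge\log^4N$ and $\ell=\log(1/p)$. Fix $A>0$ and a small $\delta>0$. A $p$-set satisfies $\lambda(\Omega)\le(1+C\delta)\sqrt{\ell/m}$ with probability $1-O(p^A)$, where $C$ is absolute.*

*Proof.* Let $\Omega$ contain independent sets $\Omega'$ and $\Omega''$ of densities $(1-\delta)p$ and $\delta p$. Put $m'=(1-\delta)m$, $Z_0=0$, and $Z_d=\widehat{1_{\Omega'}}(d)/\sqrt{m'}$ for $d\ne0$.

If $2d\ne0$, every real projection of $Z_d$ has variance at most $1/2$. Bernstein's inequality on a finite net of directions gives $\mathbb P(|Z_d|>(1+\delta)\sqrt\ell)\le p^{1+\delta}$ for large $N$. Each fixed moment of $Z_d$ is bounded. By Hölder's inequality, this event contributes $O(p^{1+\delta/2})$ to $\mathbb E|Z_d|^2$.

Let $k=\lfloor m/\ell^3\rfloor\to\infty$, and let $S$ be the Euclidean norm of the $k$ largest entries of $Z$. Then

$$\mathbb ES^2\le(1+\delta)^2k\ell+O(mp^{\delta/2})+1=\big((1+\delta)^2+o(1)\big)k\ell.$$

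Apply (T1) with $v=1$, $B=\sqrt{k/m'}$ and $u=A\ell$. It gives $S\le(1+3\delta)\sqrt{k\ell}$ except with probability $p^A$. On this event, let $Z'$ keep only the $k$ largest entries of $Z$. Then

$$\|Z-Z'\|_\infty\le(1+3\delta)\sqrt\ell,\qquad\|Z'\|_N\le C\sqrt p/\ell.$$

Let $\Omega''$ contain $n_0=\lceil2A\ell\rceil$ independent sets of density $\delta p/n_0$. By Lemma 2 and Markov's inequality, each of them supports, with probability at least $1/2$, a vector $h$ with $\|Z'-Fh\|_\infty=O_{A,\delta}(1)$. All of them fail with probability at most $p^A$.

The vector $w=1_{\Omega'}/\sqrt{m'}-h/\sqrt N$ has sidelobes at most $(1+3\delta)\sqrt\ell+O(1)$. Also $|\hat w(0)|\ge(1-\delta)\sqrt{m'}$, except with probability $e^{-c_\delta m}$. Normalizing $w$ proves the lemma. ∎

Taking $A=2$ and a union bound over the $P$ classes proves the upper bound in Theorem 1 for $P\to\infty$.

### A.6 The lower bounds for growing $P$

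We prove that $m\Lambda^2\ge(1-o(1))\log M_0$ with high probability, simultaneously for all weights of the stated type, in three cases.

- **Case I:** Theorem 1 with $P\to\infty$. Here $L=1$ and $M_0=P$.
- **Case II:** Theorem 2 with shared weights. Here $M_0=PL$.
- **Case III:** Theorem 2 with arbitrary weights and $L\ge m\log^2N$. Here $M_0=PL/m$.

For $L<m\log^2N$, Theorem 2(b) follows from Case I, because $\log(P\log^2N)\sim\log P$.

Fix a small $\delta>0$. Put $M=M_0^{1-\delta}$, and define $\epsilon>0$ by $m\epsilon^2/4=(1-\delta)\log M$. In all three cases,

$$m\epsilon^2\to\infty,\qquad\sqrt m\,\epsilon^2\to0,\qquad Np^2\epsilon^2\to0.\tag{11}$$

With high probability, all classes have at most $2m$ elements. Take $V$ and $v_\Omega$ from Lemma 1.

**Step 1: truncated Riesz products.** For $0<d<N/4$, let $c_d(n)=\cos(2\pi dn/N)$ and

$$\nu_d(\Omega)=\prod_{n\in\Omega}(1+\epsilon c_d(n)),\qquad\psi_d=\frac{\nu_d}{1+\nu_d/M},\qquad\phi_d=\frac{\nu_d}{(1+\nu_d/M)^2}.$$

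Write $\operatorname{av}_d$ for the average over these $d$, and put $\psi=\operatorname{av}_d\psi_d$ and $\phi=\operatorname{av}_d\phi_d$.

By (11), $\mathbb E\nu_d=\prod_n(1+p\epsilon c_d(n))=1-o(1)$, and this product is at most 1. Under the measure with density proportional to $\nu_d$, the points are included independently with probabilities $p(1+\epsilon c_d(n))/(1+p\epsilon c_d(n))$. Under that measure, $\log\nu_d$ has mean $(1+o(1))m\epsilon^2/4$ and variance $O(m\epsilon^2)$, so $\nu_d/M\to0$ in probability. Thus $\mathbb E\psi_d\to1$ and $\mathbb E\phi_d\to1$, uniformly in $d$.

For distinct pairs $(c,d)\ne(c',d')$ within one code,

$$\mathbb E[\nu_d(\Omega_c)\nu_{d'}(\Omega_{c'})]=\prod_n\big(1+p\epsilon c_d(n)+p\epsilon c_{d'}(n)+1_{c=c'}\,p\epsilon^2c_d(n)c_{d'}(n)\big)\le1,$$

by $1+x\le e^x$ and orthogonality of the cosines. Different codes are independent. Also $\phi_d\le\psi_d\le\nu_d$ and $\mathbb E\psi_d^2\le M=o(LPN)$. By the second moment method, the averages of $\psi(\Omega)$ and $\phi(\Omega)$ over the $LP$ classes both tend to 1 in probability.

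**Step 2: a dual inequality.** Define

$$g_\Omega(n)=\operatorname{av}_d\Big[\psi_d(\Omega)c_d(n)+\frac\epsilon2\phi_d(\Omega)c_d(2n)\Big],\qquad y_\Omega(n)=1_{n\in\Omega}\,g_{\Omega\setminus n}(n).$$

As a function of $\log\nu_d$, the quantity $\psi_d$ has derivative $\phi_d$, and its first three derivatives are $O(\psi_d)$. Taylor's formula and $2c_d(n)^2=1+c_d(2n)$ give, for $n\in\Omega$,

$$\operatorname{av}_d\psi_d(\Omega)c_d(n)=y_\Omega(n)+\frac\epsilon2\phi(\Omega)+O(\epsilon^2\psi(\Omega)).$$

Multiply by $w=v_\Omega1_\Omega$ and sum over $n$. The left side is at most $\Lambda\psi(\Omega)$, and $\|w\|_1\le2\sqrt m\,\Lambda$. Averaging over the classes and using (11), we obtain

$$(1+o(1))\Lambda\ge(1-o(1))\frac\epsilon2-|\mathcal E|,\qquad\mathcal E=\frac1{LP}\sum_\Omega v_\Omega^Ty_\Omega.\tag{12}$$

It remains to show that $\mathcal E=o(\Lambda)$ uniformly over the weights. Then $m\Lambda^2\ge(1-o(1))(1-\delta)^2\log M_0$, and we let $\delta\to0$.

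**Step 3: moments of $y_\Omega$.** Independence of the points and orthogonality of the cosines give

$$\mathbb E\|y_\Omega\|_2^2=\frac p{1-p}\,\mathbb E\sum_{n\notin\Omega}g_\Omega(n)^2\le Cp\operatorname{av}_d\mathbb E\psi_d^2\le CpM.\tag{13}$$

We also claim that

$$\|\mathbb Ey_\Omega\|_2=O(p),\qquad\big\|\mathbb E[y_\Omega(1_\Omega-p\mathbf 1)^T]\big\|_F=O(p).\tag{14}$$

Removing $n$ changes $g_\Omega(n)$ by $O(\epsilon1_{n\in\Omega}\psi(\Omega\setminus n))$. Thus $\mathbb Ey_\Omega(n)=p\big(\mathbb Eg_\Omega(n)+O(p\epsilon)\big)$. Orthogonality gives $\|\mathbb Eg_\Omega\|_2=O(1)$, and the first bound follows from (11).

The diagonal of the matrix in (14) is $(1-p)\mathbb Ey_\Omega$. For the other entries, put $g_\Omega^j=g_{\Omega\cup j}-g_{\Omega\setminus j}$. The bounds on second derivatives show that entry $(n,j)$ equals

$$p^2(1-p)\,\mathbb Eg^j_{\Omega\setminus n}(n)=p^2(1-p)\big(\mathbb Eg_\Omega^j(n)+O(p\epsilon^2)\big).$$

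Orthogonality gives $\|\mathbb Eg_\Omega^j\|_2=O(\epsilon)$. By (11), the off-diagonal part has Frobenius norm $O(p^2\epsilon\sqrt N)=o(p)$. This proves (14).

**Step 4: the three cases.**

*Case I.* We have $|\mathcal E|\le2\Lambda P^{-1}\sum_\Omega\|y_\Omega\|_2$. By (13), the factor multiplying $\Lambda$ has mean $O(\sqrt{M/P})=o(1)$.

*Case II.* Here $V=\operatorname{diag}(v)$ with $\|v\|_2^2\le2P\Lambda^2$, and $\mathcal E=v^T\bar y$ with $\bar y=(LP)^{-1}\sum_\Omega y_\Omega$. The vectors $y_\Omega$ of one code have disjoint supports, and the codes are independent. By (13) and (14),

$$P\,\mathbb E\|\bar y\|_2^2\le\frac{CM}{LP}+Cp\to0.$$

*Case III.* We have $\mathbb E[XX^T]\succeq(1-p)I$, and $\|XX^T\|_s$ is the largest class size. Apply (T2) to the matrices $X_lX_l^T$ of the $L$ codes, each replaced by zero if its norm exceeds $2m$. This replacement changes each mean by $o(1)$ in norm. With high probability $\sum_lX_lX_l^T\succeq LI/4$, and so

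$$\|V\|_F^2\le\frac4L\sum_\Omega\|v_\Omega\|_2^2\le8P\Lambda^2.$$

Now $\mathcal E=\operatorname{tr}(V^T\Gamma)$, where $\Gamma=(LP)^{-1}\sum_\Omega y_\Omega1_\Omega^T$. Again the terms of one code have disjoint supports. By (13),

$$P\,\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le\frac1L\mathbb E\big[|\Omega|\,\|y_\Omega\|_2^2\big]\le\frac{CmM}{LP}\to0.$$

Here the event $|\Omega|>2m$ is negligible, since it has probability at most $e^{-m/3}$ and $y_\Omega$ is polynomially bounded.

Finally, summing $v_\Omega$ over one code gives $\|V\mathbf 1\|_2\le2P\Lambda$. By (14),

$$|\operatorname{tr}(V^T\mathbb E\Gamma)|\le Cp\|V\|_F+p\|V\mathbf 1\|_2\|\mathbb Ey_\Omega\|_2=O(\sqrt p\,\Lambda).$$

In each case, Markov's inequality gives $\mathcal E=o(\Lambda)$ on an event of high probability that does not depend on the weights. By (12), this completes Theorem 1 and proves Theorem 2(b) and (c). ∎

### A.7 Proof of Theorem 2(a)

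The lower bound is part (b). For the upper bound, let $\varphi_k^l$ be column $k$ of $\Phi_0$ for code $l$. The column $\varphi_0=\mathbf 1/\sqrt N$ is common to all codes.

**Step 1: linear independence.** We show that $\varphi_0$ and the vectors $\varphi_k^l$, $k\ge1$, are linearly independent with high probability. By (1), it suffices that each code adds $P-1$ dimensions to the span $\mathcal S$ of $\mathbf 1$ and the earlier class indicators.

Since $\dim\mathcal S\le N/2$, there is a set $T$ of at least $N/2$ coordinates whose unit vectors form a basis of $\mathbb R^N/\mathcal S$. Condition on the earlier codes and on the new code outside $T$. In this basis, the indicators of the new classes $1,\dots,P-1$ form a matrix with independent rows $u_n+e_{C_n}\in\mathbb R^{P-1}$, $n\in T$. Here the $u_n$ are fixed, $e_0=0$, and $e_1,\dots,e_{P-1}$ are the standard unit vectors.

The $P$ points $e_c$ are affinely independent. If the rows revealed so far span a space of codimension $r$, the next row therefore lowers the codimension with probability at least $r/P$. The expected final codimension is at most $P(1-1/P)^{N/2}\le Pe^{-m/2}$. A union bound over the codes proves the claim.

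**Step 2: the weights.** Let $W^l$ be the matrix (3) for code $l$. By Step 1, there is a matrix $W_0$ with

$$W_0\varphi_0=\varphi_0,\qquad W_0\varphi_k^l=W^l\varphi_k^l\quad(k\ge1,\ l\le L).$$

Set $W_q=D_qW_0D_q^H$, in the spirit of the weight coupling in [19]. Then $G_{qr}=G_{0,r-q}$. For each code, $G_{0d}$ is the matrix produced by $W^l$, except that its row 0 is replaced by $\varphi_0^H\Phi_d$.

By (1), this row differs from $1_{d=0}\,(1,0,\dots,0)$ by a vector of norm

$$(Nm)^{-1/2}\Big\|\sum_n\chi_d(n)\big(X_{n,\cdot}-p\mathbf 1^T\big)\Big\|_2.$$

The norm of the sum has mean at most $\sqrt N$. Apply (T1) with $B=1$, $v=m$, $\delta=1$ and $u=3\log N$. With high probability, the displayed quantity is at most $3/\sqrt m$ for all $d$ and all codes. Deleting a row does not increase the spectral norm, so

$$\alpha\le\frac3{\sqrt m},\qquad\beta\le\max_\Omega\lambda(\Omega)+\frac3{\sqrt m}.$$

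There are at most $N$ classes in all. Lemma 4 with $A=2/\kappa$ gives $\max_\Omega\lambda(\Omega)\le(1+o(1))\sqrt{\log P/m}$ with high probability. Hence $N\Lambda^2\le(1+o(1))P\log P$. ∎
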